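# How many components does an adaptively-structured mixed model keep?

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptively-structured mixed model learns its random-effects design functions by maximizing a likelihood penalized by the expected wiggliness of a trajectory. If enough components are allowed, some are estimated as zero. We ask how many survive. We consider $d$ clusters of bounded size, drawn under a random design from a normal model with finitely many smooth components. We study global maximizers over a bounded parameter space, with no restriction on the spline basis. For a non-random smoothing parameter $\gamma$ which is bounded away from zero and is $o(d)$, the number of surviving components has exact order $1+(d/\gamma^2)^{1/7}$. When $\gamma=o(d^{1/2})$, the surplus components take their variance from the error term, and the error variance is underestimated by an amount of exact order $d^{-2/7}\gamma^{-3/7}$. The fraction of variance which the true number of components appears to leave unexplained then has the same order.

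## 1 Introduction

In this paper, we study what happens to an adaptively-structured mixed model (AdaStruMM; Ogden, 2024) when it may use as many components as it likes. The model for observation $j$ on cluster $i$ is

$$
Y_{ij}=f_0(x_{ij})+\sum_{k=1}^K u_{ik}f_k(x_{ij})+\epsilon_{ij},\qquad i=1,\dots,d,\quad j=1,\dots,n_i, \tag{1}
$$

with independent $u_{ik}\sim N(0,1)$ and $\epsilon_{ij}\sim N(0,\sigma^2)$. The functions $f_k$ and the variance $\sigma^2$ are estimated by maximizing

$$
\ell_p=\ell-\frac{\gamma}{2\sigma^2}w_E,\qquad w_E=\sum_{k=0}^K w(f_k),\qquad w(f)=\int (f'')^2, \tag{2}
$$

where $\ell$ is the log-likelihood and $w_E$ is the expected wiggliness of a trajectory.

Ogden observes that the fit settles down as $K$ grows, and uses the error variance of the limiting fit as the benchmark for choosing $K$. The accompanying theory fixes the spline basis and sets $K$ to its true value $K_0$, so it does not describe this limit. We ask three questions about it:

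1. *Size of the limiting fit.* If only the penalty restricts the functions, how many components are non-zero?
2. *Effect on the error variance.* How much variance do the surplus components carry, and where does it come from?
3. *Effect on the choice of $K$.* What fraction of the variance do the true $K_0$ components appear to explain?

We answer these questions for a correctly specified model with finite $K_0$, bounded cluster sizes, a random design and a bounded parameter space. The answers are governed by

$$
\kappa=(d/\gamma^2)^{1/7}.
$$

For non-random $\gamma$ bounded away from zero and of order $o(d)$, the number of components in the limiting fit has exact order $1+\kappa$. If $\kappa\to\infty$, the surplus components have total variance of order $\kappa^{3/2}d^{-1/2}$. To first order, this amount is subtracted from the estimate of $\sigma^2$. It is also the order of the fraction of variance which $K_0$ components appear to leave unexplained.

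For fixed $\gamma$, the fit therefore has of order $d^{1/7}$ components and underestimates $\sigma^2$ by order $d^{-2/7}$. For $\gamma$ of order $d^{1/5}$, the usual choice for cubic smoothing splines, the orders are $d^{3/35}$ and $d^{-13/35}$.

## 2 Background

### 2.1 Likelihood theory takes the number of components as given

Spline models of the form (1) go back to James et al. (2000). Paul and Peng (2009) obtain convergence rates for the likelihood estimator with a growing basis, and He et al. (2024) obtain rates with a roughness penalty. In these results the number of components is an input.

He et al. penalize eigenfunctions of unit norm, so the cost of a component does not depend on its variance. In (2) the cost is proportional to the variance. This makes $w_E$ a weighted trace-norm penalty on the covariance function, and the rank of the fit becomes an output.

### 2.2 Trace-norm theory does not count the surplus components

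The closest estimator is that of Wong and Zhang (2019), who combine a Sobolev trace-norm penalty with a least-squares loss in order to encourage low rank. Their asymptotic results concern estimation error. Koltchinskii et al. (2016) give error bounds for an unweighted trace penalty, with curves observed continuously in white noise.

The closest result on rank is due to Bach (2008), for least squares with matrices of fixed size. In our scaling, he shows that the rank is overestimated with probability tending to one when $\gamma=o(d^{1/2})$. The same threshold appears here, but without a fixed dimension the excess can diverge, and we determine its order.

Since the likelihood involves $O(d)$ values of the covariance function, the dimension count of Pataki (1998) gives at best a rank bound of order $d^{1/2}$. Ranks of solutions of finite-dimensional random semidefinite programs are studied by Amelunxen and Bürgisser (2015) and in the preprint arXiv:2612.48601. To our knowledge, matching upper and lower bounds have not been obtained for the rank of a roughness-penalized covariance estimator.

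## 3 Saturated fits

### 3.1 Write the penalty in terms of the covariance function

We take the covariate to lie in $[0,1]$, and write $\|\cdot\|$ for the $L^2$ norm of a function or kernel. Let $\mathcal H$ be the Sobolev space with norm $\|g\|_{\mathcal H}^2=\|g\|^2+w(g)$. Let $\mathcal P$ be the set of kernels $D=\sum_k g_k\otimes g_k$ with $\sum_k\|g_k\|_{\mathcal H}^2<\infty$, where the sum may be infinite. We identify kernels with integral operators, and write

$$
\rho_D(x)=D(x,x),\qquad \operatorname{tr}D=\int\rho_D,\qquad W(D)=\sum_k w(g_k).
$$

The quantity $W(D)$ is the expected wiggliness of a centred Gaussian process with covariance $D$, so it does not depend on the representation.

The parameter is $\theta=(m,C,\tau)$, where $m=f_0$, $C=\sum_{k\ge1}f_k\otimes f_k$ and $\tau=\sigma^2$. Then $w_E(\theta)=w(m)+W(C)$. The orthogonal components of the AdaStruMM are given by the spectral decomposition of $C$.

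### 3.2 Define a saturated fit

Fix $B>1$. For $0\le K\le\infty$, let

$$
\Theta_K=\{\theta: m\in\mathcal H,\ C\in\mathcal P,\ \operatorname{rank}C\le K,\ \|m\|_\infty\le B,\ \|\rho_C\|_\infty\le B,\ B^{-1}\le\tau\le B\}.
$$

The bounds replace the compact parameter space in Ogden's theory, and place no limit on wiggliness. A *$K$-component fit* is any global maximizer $\hat\theta$ of $\ell_p$ over $\Theta_K$. One exists, because the sublevel sets of $w_E$ in $\Theta_K$ are compact under uniform convergence.

Lemma 4 shows that for $K\ge K_0$ the bounds are inactive with probability tending to one. The fitted functions are then natural cubic splines with knots at the observed covariates, so we are studying the AdaStruMM with the largest useful basis.

We call a fit with $K\ge K_0$ *saturated* if $K=\infty$ or $\operatorname{rank}\hat C<K$. In the second case the fit has been offered a component and has left it at zero. We write $\hat K=\operatorname{rank}\hat C$, and $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ for the eigenvalues of $\hat C$.

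### 3.3 Define the fraction of variance explained

Let $\hat\sigma_K^2$ be the error variance of a $K$-component fit, and put

$$
\operatorname{FVE}(K;K')=\frac{\hat\sigma_0^2-\hat\sigma_K^2}{\hat\sigma_0^2-\hat\sigma_{K'}^2}.
$$

For a threshold $t$, Ogden's target is the smallest $K$ with $\operatorname{FVE}(K;\infty)>t$. It is approximated by a sequential rule, which returns the first $K\ge1$ with $\operatorname{FVE}(K;K+1)>t$.

## 4 Asymptotic theory

### 4.1 Introduction

The exponent $1/7$ has a heuristic explanation. On the $J$ smoothest directions, the score for $C$ resembles a symmetric $J\times J$ random matrix with entries of size $d^{1/2}$. Its positive eigenvalues are typically of size $(dJ)^{1/2}$. The penalty charges about $\gamma J^4$ for each unit of variance in these directions, and the two sizes agree at $J=\kappa$.

A proof has to overcome three difficulties. First, the likelihood is not concave in $C$. Second, the error in the true components can be much larger than all the surplus components together. Third, the diagonal of $C$ is observed directly, which adds a multiplication operator to the score. Lemmas 4 and 6 deal with the first two difficulties, and Lemma 8 deals with the third.

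### 4.2 Impose regularity conditions

**(A1)** *Bounded cluster sizes.* The $n_i$ are independent and identically distributed on $\{1,\dots,n_{\max}\}$, with $\operatorname{pr}(n_i\ge2)>0$.

**(A2)** *Random design.* Given the cluster sizes, the $x_{ij}$ are independent, with a common density on $[0,1]$ bounded away from zero and infinity.

**(A3)** *Correct specification.* Model (1) holds, with random effects and errors independent of the design. The true parameter $\theta_*=(m_*,C_*,\tau_*)\in\Theta_\infty$ is fixed, satisfies the bounds involving $B$ strictly, and has $1\le K_0=\operatorname{rank}C_*<\infty$.

**(A4)** *Smoothing parameter.* The sequence $\gamma=\gamma_d$ is non-random, bounded away from zero, and $o(d)$.

The true eigenvalues need not be distinct. We write $X_d\asymp_p a_d$ if $X_d>0$ with probability tending to one and both $X_d/a_d$ and $a_d/X_d$ are $O_p(1)$. All stochastic orders hold uniformly over the fits concerned, as $d\to\infty$.

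### 4.3 Asymptotic results for the number of components

The first result locates the point at which the fit stops changing.

**Theorem 1.** *Under (A1)–(A4), saturated fits satisfy*

$$
\hat K\asymp_p 1+(d/\gamma^2)^{1/7}.
$$

*In particular, $\hat K=O_p(1)$ if and only if $\liminf\gamma/d^{1/2}>0$.*

The proofs are in Appendix A. Two consequences hold with probability tending to one. If $K_0\le K=o(\kappa)$, a $K$-component fit uses all $K$ components. If $K/(1+\kappa)\to\infty$, the $K$-component fits are exactly the maximizers over $\Theta_\infty$.

### 4.4 Asymptotic results for the error variance

The next result measures the surplus components and identifies the source of their variance. Write $\sigma_*^2=\tau_*$.

**Theorem 2.** *Suppose that (A1)–(A4) hold and $\gamma=o(d^{1/2})$. Then saturated fits satisfy*

$$
\sum_{k>K_0}\hat\lambda_k^2\asymp_p\frac{\kappa^2}{d},\qquad
\sum_{k>K_0}\hat\lambda_k\asymp_p\frac{\kappa^{3/2}}{d^{1/2}},\qquad
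\sigma_*^2-\hat\sigma^2=\sum_{k>K_0}\hat\lambda_k+O_p\Big(\frac{\kappa}{d^{1/2}}\Big).
$$

*Hence $\sigma_*^2-\hat\sigma^2\asymp_p d^{-2/7}\gamma^{-3/7}$, and $d^{1/2}(\hat\sigma^2-\sigma_*^2)\to-\infty$ in probability. If also $\gamma=O(d^{1/9})$, then $\|\hat C-C_*\|^2\asymp_p\kappa^2/d$.*

The effective rank $(\sum\hat\lambda_k)^2/\sum\hat\lambda_k^2$ of the surplus is thus also of order $\kappa$. The count in Theorem 1 is therefore not caused by eigenvalues which are negligible beside the rest of the surplus. For fixed $\gamma$, the integrated squared error of $\hat C$ has exact order $d^{-5/7}$.

### 4.5 Asymptotic results for the choice of $K$

The final result compares the target criterion with its sequential approximation.

**Theorem 3.** *Suppose that (A1)–(A4) hold and $\gamma=o(d^{1/2})$, and let $K_0\le k_d=o(\kappa)$. Then, uniformly over $K_0\le K\le k_d$,*

$$
1-\operatorname{FVE}(K;\infty)\asymp_p\kappa^{3/2}d^{-1/2},
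$$

*whereas $1-\operatorname{FVE}(K_0;K_0+1)=O_p(\kappa d^{-1/2})$.*

With probability tending to one, $K_0$ therefore meets the target criterion if $1-t\gg\kappa^{3/2}d^{-1/2}$. If $1-t\ll\kappa^{3/2}d^{-1/2}$, no $K$ between $K_0$ and $k_d$ meets it. The sequential rule still returns at most $K_0$ components as long as $1-t\gg\kappa d^{-1/2}$.

## 5 Discussion

With an unrestricted basis and ordinary amounts of smoothing, the wiggliness penalty does not keep the number of components bounded. A small model has to come from the truncation rule. Theorem 3 shows that a fixed threshold such as $t=0.999$ eventually removes the surplus. Theorem 2 shows that omitting the truncation rules out root-$d$ estimation of the error variance.

We have not treated a fixed small basis, which caps the rank at its dimension, or the marginal likelihood choice of $\gamma$. Whether $\hat K/\kappa$ converges to a constant when $\kappa\to\infty$ also remains open.

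## Appendix A Proofs

### A.1 Notation and elementary inequalities

We write $a\lesssim b$ if $a\le cb$, where $c$ depends only on the true model, the design, $B$ and $\inf_d\gamma$. Statements about fits are made on events with probability tending to one. Unless saturation is mentioned, they hold uniformly over all fits with $K_0\le K\le\infty$. Euclidean and Frobenius norms are written $|\cdot|$, and $\|\cdot\|_{(q)}$ is the $\ell^q$ norm of the singular values.

Fix any integer sequence $L$ with $L\ge\kappa$, $L\to\infty$ and $L=O(d^{1/7})$. Put $J_0=\lceil(d/\gamma)^{1/4}\rceil$ and $\mathcal E=\gamma+J_0+L^2$. Since $d=\gamma^2\kappa^7$,

$$
d^{1/2}\le\gamma L^{7/2},\qquad \mathcal E\lesssim\gamma L^2,\qquad d^{1/5}\lesssim\mathcal E\lesssim\gamma+d^{2/7}. \tag{S1}
$$

**Lemma 1.** *Let $J\ge1$ and $|g|_J^2=J\|g\|^2+J^{-1}\|g'\|^2$. For $g\in\mathcal H$ and $D=\sum_k g_k\otimes g_k\in\mathcal P$,*

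$$
\|g\|_\infty^2\lesssim|g|_J^2\lesssim J\|g\|^2+J^{-3}w(g), \tag{S2}
$$

$$
\operatorname{tr}D\lesssim J^{1/2}\|D\|+J^{-4}W(D), \tag{S3}
$$

$$
\|\rho_D\|_\infty\lesssim\sum_k|g_k|_J^2\lesssim J^{3/2}\|D\|+J^{-3}W(D), \tag{S4}
$$

$$
\|\rho_D\|_{\mathcal H}^2+\sup_y\|D(\cdot,y)\|_{\mathcal H}^2\lesssim\|\rho_D\|_\infty\{\operatorname{tr}D+W(D)\}. \tag{S5}
$$

*Proof.* Display (S2) consists of the standard Sobolev and interpolation inequalities.

We may take $J$ to be an integer. Let $P_J$ be the $L^2$ projection onto the $2J$-dimensional space of functions which are linear on each of $J$ equal intervals. Then $\|g-P_Jg\|^2\lesssim J^{-4}w(g)$. The identity $\operatorname{tr}D=\operatorname{tr}(P_JD)+\sum_k\|g_k-P_Jg_k\|^2$ gives (S3), and (S4) follows from (S2) and (S3).

For (S5), the bound on $D(\cdot,y)$ is the Cauchy–Schwarz inequality. With $\mathbf g=(g_k)_k$ we have $\rho_D''=2|\mathbf g'|^2+2\mathbf g\cdot\mathbf g''$, so it remains to use the Gagliardo–Nirenberg inequality

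$$
\int|\mathbf g'|^4\lesssim\sup|\mathbf g|^2\sum_k\|g_k\|_{\mathcal H}^2.
$$

Its constant does not depend on the number of coordinates. To see this, extend $\mathbf g$ to compact support by a second-order reflection and a cut-off, and integrate by parts to obtain $\int|\mathbf g'|^4\le3\sup|\mathbf g|\int|\mathbf g'|^2|\mathbf g''|$. ∎

We treat the diagonal of a kernel as a separate coordinate. A *direction* is a pair $v=(D,u)$, consisting of a symmetric $L^2$ kernel and an $L^2$ function, with $\|v\|^2=\|D\|^2+\|u\|^2$. Let $v_i$ be the $n_i\times n_i$ matrix with off-diagonal entries $D(x_{ij},x_{il})$ and diagonal entries $u(x_{ij})$. Write $\bar D=(D,\rho_D)$ and $f\odot g=(f\otimes g+g\otimes f)/2$, and let $g(x_i)$ be the vector of values of $g$ on cluster $i$.

The covariance matrix of $Y_i$ is $\Sigma_i=(C,\rho_C+\tau)_i$. With $r_i=Y_i-m(x_i)$, define

$$
S_i(\theta)=\Sigma_i^{-1}r_ir_i^{\mathrm T}\Sigma_i^{-1}-\Sigma_i^{-1},\qquad
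G(v)=\sum_i\operatorname{tr}\{S_i(\hat\theta)v_i\},\qquad
Z(v)=\sum_i\operatorname{tr}\{S_i(\theta_*)v_i\}.
$$

Thus $G$ and $Z$ are twice the score at the fitted and true parameters. With $\Omega_i=\Sigma_i(\theta_*)^{-1}$, put $\langle v,\tilde v\rangle_I=E\operatorname{tr}(\Omega_iv_i\Omega_i\tilde v_i)$. By (A1)–(A3),

$$
\langle v,v\rangle_I\asymp E|v_i|^2\asymp\|v\|^2,\qquad \operatorname{var}Z(v)=2d\langle v,v\rangle_I.
$$

### A.2 Bound the noise

**Lemma 2.** *Let $a_i$ be $n_i$-vectors and $A_i$ symmetric $n_i\times n_i$ matrices, with $(n_i,x_i,a_i,A_i)$ independent and identically distributed. Suppose that, given $(n_i,x_i)$, both have mean zero and bounded fourth moments. For each integer $1\le J\le d$ there are variables $\Xi_1,\Xi_2$, with $E\Xi_1^2+E\Xi_2^4\lesssim1$, such that for all $g\in\mathcal H$ and $D\in\mathcal P$,*

$$
\Big|\sum_ia_i^{\mathrm T}g(x_i)\Big|\le\Xi_1(dJ)^{1/2}\{\|g\|+J^{-2}w(g)^{1/2}\}, \tag{S6}
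$$

$$
\Big|\sum_i\operatorname{tr}(A_i\bar D_i)\Big|\le\Xi_2\,d^{1/2}J^{3/4}\|D\|^{1/2}\{\operatorname{tr}D+J^{-4}W(D)\}^{1/2}. \tag{S7}
$$

*Proof.* For any integer $J\ge1$, let $b$ be a vector of at most $2J$ functions with $|b(x)|^2\le4J$ and $\int bb^{\mathrm T}\preceq2I$. Let $X_i$ have rows $b(x_{ij})^{\mathrm T}$, and put $T_i=X_i^{\mathrm T}A_iX_i$. Then $T_i^2\preceq cJ|A_i|^2X_i^{\mathrm T}X_i$, so $ET_i^2\preceq cJI$. Also $E\operatorname{tr}T_i^4\lesssim J^4$. Expanding the fourth power and using $\operatorname{tr}(T_1T_2T_1T_2)\le\operatorname{tr}(T_1^2T_2^2)$ gives

$$
E\Big\|\sum_iT_i\Big\|_{(4)}^4\le dE\operatorname{tr}T_1^4+3d^2\operatorname{tr}\{(ET_1^2)^2\}\lesssim dJ^4+d^2J^3. \tag{S8}
$$

Write $P^s=P_{2^sJ}$ for $s\ge0$. Take $b$ to be the piecewise Legendre basis of the range of $P^s$, and regard $M_s=\sum_iT_i$ as an operator on that range. By (S8) and $J\le d$,

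$$
(E\|M_s\|_{(4)}^4)^{1/4}\lesssim2^sd^{1/2}J^{3/4}.
$$

The kernels $P^sDP^s$ converge uniformly to $D$, so

$$
\sum_i\operatorname{tr}(A_i\bar D_i)=\operatorname{tr}(M_0P^0DP^0)+\sum_{s\ge1}\operatorname{tr}\{M_s(P^sDP^s-P^{s-1}DP^{s-1})\}.
$$

Hölder's inequality for singular values gives $\|P^0DP^0\|_{(4/3)}\le(\operatorname{tr}D)^{1/2}\|D\|^{1/2}$ and

$$
\|P^sDP^s-P^{s-1}DP^{s-1}\|_{(4/3)}\le2\|(P^s-P^{s-1})D^{1/2}\|_{(2)}\|D^{1/2}\|_{(4)}\lesssim4^{-s}J^{-2}W(D)^{1/2}\|D\|^{1/2}.
$$

This proves (S7), with $\Xi_2$ a multiple of $d^{-1/2}J^{-3/4}\sum_s4^{-s}\|M_s\|_{(4)}$. The same telescoping applied to $g$ proves (S6), because $E|\sum_iX_i^{\mathrm T}a_i|^2\lesssim2^sdJ$ at level $s$. ∎

Taking $J=L$ and using (S3), we obtain

$$
\Big|\sum_i\operatorname{tr}(A_i\bar D_i)\Big|\lesssim\Xi_2\,d^{1/2}\big[L\|D\|+L^{-5/4}\{\|D\|W(D)\}^{1/2}\big]. \tag{S9}
$$

Write $C_*=\sum_{k\le K_0}\lambda_k\phi_k\otimes\phi_k$ with orthonormal $\phi_k\in\mathcal H$, and let $Q$ be the projection onto their span. For $h=(h_1,\dots,h_{K_0})$, put $t(h)=\sum_k\phi_k\odot h_k$. Every $C\in\mathcal P$ satisfies

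$$
C-C_*=N+t(h),\qquad N=(1-Q)C(1-Q)\in\mathcal P,\qquad h_k=(2-Q)(C-C_*)\phi_k. \tag{S10}
$$

For $\theta\in\Theta_\infty$, define

$$
\delta=m-m_*,\qquad \Delta=(C-C_*,\ \rho_C-\rho_{C_*}+\tau-\tau_*),\qquad e_k=\lambda_k^{-1}(C-C_*)\phi_k,
$$

$$
V(\theta)=d(\|\delta\|^2+\|\Delta\|^2)+\gamma\{1+w_E(\theta)\}.
$$

The Cauchy–Schwarz inequality gives $w(C\phi_k)\le BW(C)$ and $W(N)\lesssim1+W(C)$, while (S5) gives $w(\rho_C)\lesssim1+W(C)$. Hence, if $g$ is any of $\delta$, $e_k$, $h_k$ or the second coordinate of $\Delta$,

$$
d\|g\|^2+\gamma w(g)\lesssim V(\theta),\qquad d\|N\|^2+\gamma W(N)\lesssim V(\theta). \tag{S11}
$$

Let $U_i(\theta)$ list the entries of $\delta(x_i)$, $\Delta_i$ and all the $e_k(x_i)$. It is uniformly bounded on $\Theta_\infty$. Put $\xi_i=1+|Y_i|^2$. We call $\psi_i(\theta)=\psi(\theta;n_i,x_i,Y_i)$ *admissible* if

$$
\psi_i(\theta_*)=0,\qquad |\psi_i(\theta)-\psi_i(\tilde\theta)|\lesssim\xi_i|U_i(\theta)-U_i(\tilde\theta)|,
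$$

and write $\mathbb G\psi(\theta)=\sum_i\{\psi_i(\theta)-E\psi_i(\theta)\}$.

**Lemma 3.** *For admissible $\psi$ and fixed $\varepsilon,c_1>0$,*

$$
E\sup_{\Theta_\infty}\{|\mathbb G\psi|-\varepsilon V\}\le O(\mathcal E),\qquad E\sup_{V\le c_1\mathcal E}|\mathbb G\psi|^2=O(\mathcal E^2).
$$

*The bounds depend on $\psi$ only through its Lipschitz constant.*

*Proof.* Since $V(\theta_*)\lesssim\gamma$, we may treat $\psi$ and $-\psi$ separately. Symmetrization and Jensen's inequality replace $\mathbb G\psi$ by $(2\pi)^{1/2}\sum_iz_i\psi_i$, with independent standard normal $z_i$.

The Sudakov–Fernique inequality states that, of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum (Vitale, 2000). Applied conditionally on the data, it gives

$$
E\sup\{\mathbb G\psi-\varepsilon V\}\le E\sup\Big\{c\sum_i\xi_i\zeta_i^{\mathrm T}U_i(\theta)-\varepsilon V(\theta)\Big\},
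$$

where the $\zeta_i$ are independent standard normal vectors.

By (S10), the last sum consists of a fixed number of terms of the form (S6), with $g$ as in (S11), and one term of the form (S9), with $D=N$. Take $J=J_0$ in (S6). By (S11) and $d^{1/4}\gamma^{-1/2}\le L^{7/4}$, the sum is at most a multiple of

$$
\Xi_1J_0^{1/2}V^{1/2}+\Xi_2(LV^{1/2}+L^{1/2}V^{3/4}).
$$

Young's inequality bounds this by an arbitrarily small multiple of $V$ plus a multiple of $(1+\Xi_1^2+\Xi_2^4)\mathcal E$. This proves the first claim, and shows that the supremum of $|\mathbb G\psi|$ over $\{V\le c_1\mathcal E\}$ has mean $O(\mathcal E)$.

For independent elements $X_i$ of a normed space, the Hoffmann-Jørgensen inequality gives $E\|\sum X_i\|^2\lesssim(E\|\sum X_i\|)^2+E\max_i\|X_i\|^2$ (Ledoux and Talagrand, 1991, Theorem 6.20). Here the last term is at most a multiple of $E\max_i\xi_i^2\lesssim(\log d)^2\lesssim\mathcal E^2$, which proves the second claim. ∎

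### A.3 Localize the fit and derive its score equations

Write $\hat C=\sum_k\hat f_k\otimes\hat f_k$ for the spectral decomposition. Let $\mathcal R$ be the closed span of the $\hat f_k$ in $\mathcal H$, so that $\dim\mathcal R=\hat K$, and put $\hat w_E=w_E(\hat\theta)$.

**Lemma 4.** *We have $V(\hat\theta)=O_p(\mathcal E)$ and $\hat w_E=O_p(L^2)$. The estimates $\hat m$, $\rho_{\hat C}$ and $\hat\tau$ are consistent in the supremum norm, and*

$$
G(\overline{f\odot g})=\frac{\gamma}{\hat\tau}\int f''g''\quad(f\in\mathcal R,\ g\in\mathcal H),\qquad G(0,1)=-\frac{\gamma\hat w_E}{\hat\tau^2}. \tag{S12}
$$

*A saturated fit also satisfies*

$$
G(\bar D)\le\frac{\gamma}{\hat\tau}W(D)\qquad(D\in\mathcal P). \tag{S13}
$$

*Proof.* On $\Theta_\infty$ the means are bounded and the eigenvalues of $\Sigma_i$ lie in a fixed compact subset of $(0,\infty)$. The log-likelihood ratio $\psi_i=\ell_i(\theta)-\ell_i(\theta_*)$ is therefore admissible. The formula for normal Kullback–Leibler divergence gives $-E\psi_i\gtrsim\|\delta\|^2+\|\Delta\|^2$.

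The inequality $\ell_p(\hat\theta)\ge\ell_p(\theta_*)$ now implies $V(\hat\theta)\lesssim|\mathbb G\psi(\hat\theta)|+\gamma$. Lemma 3 gives $V(\hat\theta)=O_p(\mathcal E)$, and (S1) gives the bound on $\hat w_E$.

By (S2) with $J=J_0$, the functions in (S11) satisfy $\|g\|_\infty^2=O_p(J_0\mathcal E/d)$. By (S4) with $J^{9/2}=(d\mathcal E)^{1/2}/\gamma$, we have $\|\rho_N\|_\infty^3=O_p\{\mathcal E^2/(d\gamma)\}$. Both orders tend to zero by (S1) and (A4). Together with (S10), this proves consistency, so the bounds involving $B$ are inactive.

Differentiating $\ell_p$ along $\hat f_k+\varepsilon g$ and with respect to $\tau$ gives (S12). A saturated fit may also be perturbed to $\hat C+\varepsilon g\otimes g$ with $\varepsilon>0$, as in Burer and Monteiro (2003). This gives (S13) for kernels of rank one, and hence for all of $\mathcal P$. ∎

### A.4 Separate the surplus from the true components

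We project out the directions which only alter the true components, as in the construction of an efficient score. The projection must be smooth enough to be used in (S12).

Let $\mathcal T$ be the set of directions $\bar t(h)=(t(h),\sum_k\phi_kh_k)$ with $h_k\in L^2$. Symmetrizing the matrix with entries $\int\phi_jh_k$ does not change $\bar t(h)$, and we always make this choice. Then $\|t(h)\|^2=\sum_k\{\|Qh_k\|^2+\|(1-Q)h_k\|^2/2\}$, so

$$
\|h\|\asymp\|t(h)\|\asymp\|\bar t(h)\|.
$$

In particular $\mathcal T$ is closed. Let $\Pi$ be the orthogonal projection onto $\mathcal T$ for $\langle\cdot,\cdot\rangle_I$, and write $v^\perp=v-\Pi v$.

**Lemma 5.** *Let $v=(D,u)\in\mathcal P\times\mathcal H$ and $\Pi v=\bar t(h)$. Then $\|h\|\lesssim\|v\|$ and $\|h\|_{\mathcal H}\lesssim\|u\|_{\mathcal H}+\sup_y\|D(\cdot,y)\|_{\mathcal H}$.*

*Proof.* The first bound follows from the norm equivalences.

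Consider cluster 1. Let $\Phi$ and $H$ have columns $\phi_k(x_1)$ and $h_k(x_1)$, write $\Omega=\Omega_1$, and let $\omega$ be its first column. By exchangeability within the cluster,

$$
\langle v,\bar t(g)\rangle_I=E\{g(x_{11})^{\mathrm T}\mathcal Av(x_{11})\},\qquad
\mathcal Av(x)=E(n_1\Phi^{\mathrm T}\Omega v_1\omega\mid x_{11}=x).
$$

The projection therefore solves $\mathcal A\bar t(h)=\mathcal Av$ almost everywhere.

Now $\bar t(h)_1=(\Phi H^{\mathrm T}+H\Phi^{\mathrm T})/2$. Separating the first row of $H$ gives $\mathcal A\bar t(h)(x)=A(x)h(x)+R(x)$, where $R$ involves $h$ only through integrals over the other covariates, and

$$
A(x)=\tfrac12E\{n_1(\omega_1\Phi^{\mathrm T}\Omega\Phi+\Phi^{\mathrm T}\omega\omega^{\mathrm T}\Phi)\mid x_{11}=x\}.
$$

We have $\Omega\succeq cI$. The second row of $\Phi$ exists with positive probability, and it gives $E(\Phi^{\mathrm T}\Phi\mid x_{11})\succeq cI$. Hence $A(x)\succeq cI$.

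The space $\mathcal H$ is closed under products, and under inversion of uniformly positive definite matrices, with control of norms. As functions of $x_{11}$, the entries of $\Phi$ and $\Omega$ are thus bounded in $\mathcal H$, uniformly in the other covariates. It follows that $A^{-1}$ has entries in $\mathcal H$, that $\|R\|_{\mathcal H}\lesssim\|h\|$, and that $\|\mathcal Av\|_{\mathcal H}\lesssim\|u\|_{\mathcal H}+\sup_y\|D(\cdot,y)\|_{\mathcal H}$. The identity $h=A^{-1}(\mathcal Av-R)$ completes the proof. ∎

Define the surplus by

$$
C_+=\sum_{k>K_0}\hat f_k\otimes\hat f_k,\qquad v_+=(C_+,\ \rho_{C_+}+\hat\tau-\tau_*).
$$

Let $\hat Q$ project onto the first $K_0$ eigenfunctions of $\hat C$. Since $\lambda_{K_0}>0$, the standard perturbation bound for spectral projections gives $\|\hat Q-Q\|\lesssim\|\hat C-C_*\|=o_p(1)$. For $v=(D,u)\in\mathcal P\times\mathcal H$, put

$$
[v]=\|v\|+L^{-9/2}W(D)+L^{-3}w(u)^{1/2}.
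$$

**Lemma 6.** *Uniformly over $v=(D,u)\in\mathcal P\times\mathcal H$,*

$$
G(v)=Z(D,0)-d\langle v_+,v^\perp\rangle_I+o_p(\gamma L^{9/2})[v]. \tag{S14}
$$

*Proof.* Write $D=\sum_kg_k\otimes g_k$ and $\Pi v=\bar t(h)$. Lemmas 1 and 5 give

$$
\|h\|\lesssim[v],\qquad \|h\|_{\mathcal H}\lesssim L^3[v],\qquad
\sum_k|g_k|_L^2+|u|_L+\sum_k|h_k|_L\lesssim L^{3/2}[v]. \tag{S15}
$$

In particular, $h$ and the entries of $v_i^\perp$ are bounded by a multiple of $L^{3/2}[v]$.

The function $\phi_k+e_k(\hat\theta)=\hat C\phi_k/\lambda_k$ lies in $\mathcal R$ and has wiggliness $O_p(L^2)$. Applying (S12) to this function and $h_k$ gives

$$
G(\Pi v)=-\sum_kG(\overline{e_k\odot h_k})+O_p(\gamma L^4)[v].
$$

Consequently

$$
G(v)=Z(v^\perp)+\sum_i\psi_i^v(\hat\theta)+O_p(\gamma L^4)[v],
$$

where

$$
\psi_i^v(\theta)=\operatorname{tr}[\{S_i(\theta)-S_i(\theta_*)\}v_i^\perp]-\sum_ke_k(x_i)^{\mathrm T}S_i(\theta)h_k(x_i).
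$$

We treat the noise term, the centred sum and its mean in turn.

*The noise term.* We have $Z(v^\perp)-Z(D,0)=Z(0,u)-Z\{\bar t(h)\}$. By (S15) and (S6) with $J=\lceil L^{3/2}\rceil$, this is $O_p(d^{1/2}L^{3/4})[v]=O_p(\gamma L^{17/4})[v]$.

*The centred sum.* Let $b_0,b_1,\dots$ be the orthonormal cosine basis on $[0,1]$, and put $\nu_j=(L+\pi^2j^2/L)^{-1}$. Then $\sum_j\nu_j\le2$ and $|g|_L^2=\sum_j\nu_j^{-1}(\int gb_j)^2$.

Regard $\psi^v$ as a linear function of three separate arguments $(D,u,h)$. Denote its value at $(b_j\odot b_l,0,0)$ by $\psi^{jl}$. Denote its values when $u$ or a single $h_k$ equals $b_j$, and all else is zero, by $\psi^{j;0}$ and $\psi^{j;k}$. These functions are admissible with a common constant. With suprema taken over $\{V\le c_1\mathcal E\}$, Lemma 3 shows that

$$
\Psi^2=\sum_{j,l}\nu_j\nu_l\sup|\mathbb G\psi^{jl}|^2+\sum_{k=0}^{K_0}\sum_j\nu_j\sup|\mathbb G\psi^{j;k}|^2
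$$

has mean $O(\mathcal E^2)$. The cosine expansions converge absolutely and uniformly, so the Cauchy–Schwarz inequality and (S15) give $\sup|\mathbb G\psi^v|\lesssim\Psi L^{3/2}[v]$ for every $v$. Since $V(\hat\theta)=O_p(\mathcal E)$, we obtain $\mathbb G\psi^v(\hat\theta)=O_p(\mathcal EL^{3/2})[v]$.

*The mean.* For fixed $\theta$,

$$
E\{S_i(\theta)\mid n_i,x_i\}=\Sigma_i^{-1}\{\delta(x_i)\delta(x_i)^{\mathrm T}-\Delta_i\}\Sigma_i^{-1}=-\Omega_i\Delta_i\Omega_i+O\{|\Delta_i|^2+|\delta(x_i)|^2\}.
$$

As $\|e_k\|\lesssim\|\Delta\|$, it follows that

$$
dE\psi_i^v(\theta)=-d\langle\Delta,v^\perp\rangle_I+O\{V(\theta)L^{3/2}\}[v].
$$

Applying (S10) to $\hat C-C_+=\hat Q\hat C\hat Q$ shows that $\Delta(\hat\theta)-v_+-\bar N_0\in\mathcal T$, where $N_0=(1-Q)\hat Q\hat C\hat Q(1-Q)$. This kernel is positive semidefinite, and $\operatorname{tr}N_0\lesssim\|\hat Q-Q\|^2=O_p(\mathcal E/d)$. Hence

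$$
d|\langle\bar N_0,v^\perp\rangle_I|\lesssim d(\operatorname{tr}N_0)L^{3/2}[v]=O_p(\mathcal EL^{3/2})[v].
$$

By (S1), $\mathcal EL^{3/2}\lesssim\gamma L^{7/2}$. Every remainder is therefore $O_p(\gamma L^{17/4})[v]$, which proves (S14) because $L\to\infty$. ∎

**Lemma 7.** *For some constant $c>0$,*

$$
c\{d\|v_+\|^2+\gamma W(C_+)\}\le Z(C_+,0)+o_p(\gamma L^{9/2})\|v_+\|. \tag{S16}
$$

*Moreover,*

$$
d\|v_+\|=O_p(\gamma L^{9/2}),\qquad W(C_+)\le O_p(L^{9/2})\|v_+\|,\qquad |\hat\tau-\tau_*+\operatorname{tr}C_+|\le\|v_+\|. \tag{S17}
$$

*Proof.* The last inequality follows by integrating the second coordinate of $v_+$. By Lemma 1, $[v_+]\lesssim\|v_+\|+L^{-9/2}W(C_+)$ and $|\hat\tau-\tau_*|\lesssim L^{1/2}[v_+]$. Hence (S12) gives

$$
G(v_+)=\gamma W(C_+)/\hat\tau+O_p(\gamma L^{5/2})[v_+].
$$

Let $\Pi v_+=\bar t(h)$. Since $C_+\phi_k=C_+(Q-\hat Q)\phi_k$, the $L^2$ inner product of $C_+$ and $t(h)$ is $o_p(1)\|C_+\|\|t(h)\|$. Thus $\|t(h)\|\lesssim\|C_+-t(h)\|\le\|v_+^\perp\|$. It follows that $\|v_+\|\lesssim\|v_+^\perp\|$, and so $\langle v_+,v_+^\perp\rangle_I\gtrsim\|v_+\|^2$. Taking $v=v_+$ in (S14) and absorbing the term $o_p(\gamma)W(C_+)$ proves (S16).

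Let $A_i$ be the off-diagonal part of $S_i(\theta_*)$. Then (S9), (S1) and Young's inequality give, for each fixed $\varepsilon>0$ and uniformly over $D\in\mathcal P$,

$$
|Z(D,0)|\le O_p(\gamma L^{9/2})\|D\|+\varepsilon\gamma W(D). \tag{S18}
$$

Substitution in (S16) yields $d\|v_+\|^2+\gamma W(C_+)\le O_p(\gamma L^{9/2})\|v_+\|$, which gives the remaining claims. ∎

### A.5 Bound the number of components from above

The next lemma is deterministic. It borrows two devices from spectral theory: a quadratic partition of unity, and restriction to functions which vanish on a grid. In our application $\alpha$ is the diagonal part of the score, and the only direct bound we need on it concerns $\alpha(1)$.

Fix a smooth function $\chi$ supported on $[-1,1]$ with $\sum_{j\in\mathbb Z}\chi(x-j)^2=1$. For an integer $J\ge1$, let $\chi_j(x)=\chi(Jx-j)$ and $F_J=\sum_{j=0}^J\chi_j\otimes\chi_j$. This kernel is bounded by one and vanishes when $|x-y|>2/J$. We have

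$$
\rho_{F_J}=1,\qquad \|F_J\|\lesssim J^{-1/2},\qquad W(F_J)\lesssim J^4. \tag{S19}
$$

**Lemma 8.** *Let $\alpha$ be a linear functional on $\mathcal H$, $\beta$ a real function on $\mathcal P$, $\mathcal R$ a subspace of $\mathcal H$, and $\Lambda$ a positive integer. Suppose that $\alpha(1)\ge-\Lambda^4$ and that, for all $D\in\mathcal P$,*

$$
\alpha(\rho_D)+\beta(D)\le W(D),\qquad |\beta(D)|\le\Lambda^{9/2}\|D\|+W(D)/2.
$$

*Suppose also that the first inequality is an equality whenever $D$ is a finite sum of kernels $g\otimes g$ with $g\in\mathcal R$. Then $\dim\mathcal R\le c\Lambda$, for an absolute constant $c$.*

*Proof.* Take $u\in\mathcal H$ with $0\le u\le1$, and put $z=(1+u)^{1/2}$. The Gagliardo–Nirenberg inequality gives $w(z)\lesssim w(u)+\int(u')^4\lesssim1+w(u)$.

The kernel $D(x,y)=z(x)z(y)F_\Lambda(x,y)$ lies in $\mathcal P$, with $\rho_D=1+u$ and $\|D\|\lesssim\Lambda^{-1/2}$. By the product rule and (S2),

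$$
W(D)\lesssim w(z)+\Lambda^2\|z'\|^2+\Lambda^4\lesssim\Lambda^4+w(u).
$$

Since $\alpha(u)\le W(D)+|\beta(D)|-\alpha(1)$, we conclude that

$$
\alpha(u)\le c\{\Lambda^4+w(u)\}\qquad(0\le u\le1). \tag{S20}
$$

Now suppose that $\dim\mathcal R\ge2k+1$ for an integer $k\ge\Lambda$. The functions in $\mathcal R$ which vanish at $0,1/k,\dots,1$ form a space of dimension at least $k$. Poincaré's inequality on each grid interval shows that they satisfy

$$
\|g\|^2\le k^{-4}w(g),\qquad \|g\|_\infty^2\le k^{-3}w(g).
$$

Choose $g_1,\dots,g_k$ in this space with orthonormal second derivatives, and let $D=\sum_jg_j\otimes g_j$. Applying the two bounds to all combinations $\sum_ja_jg_j$ with $|a|=1$, and then using (S5), gives

$$
W(D)=k,\qquad \|D\|\le k^{-7/2},\qquad \|\rho_D\|_\infty\le k^{-3},\qquad w(\rho_D)\lesssim k^{-2}.
$$

The function $u=\Lambda^2k\rho_D$ takes values in $[0,1]$ and has $w(u)\lesssim\Lambda^4$. By (S20), $\alpha(\rho_D)\le c\Lambda^2/k$. The equality hypothesis now gives

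$$
k=\alpha(\rho_D)+\beta(D)\le c\Lambda^2/k+\Lambda^{9/2}k^{-7/2}+k/2.
$$

Thus $1/2\le c(\Lambda/k)^2+(\Lambda/k)^{9/2}$, and $k\lesssim\Lambda$. ∎

For a saturated fit, put $\alpha(u)=\hat\tau G(0,u)/\gamma$ and $\beta(D)=\hat\tau G(D,0)/\gamma$. Lemma 4 gives the first inequality of Lemma 8, its equality case, and $\alpha(1)=O_p(L^2)$. Combining (S14), (S17) and (S18) gives

$$
|\beta(D)|\le O_p(L^{9/2})\|D\|+W(D)/2
$$

uniformly over $\mathcal P$. Lemma 8 therefore applies with a random $\Lambda=O_p(L)$, and

$$
\hat K=O_p(L). \tag{S21}
$$

### A.6 Bound the surplus from below

In this section $\kappa\to\infty$ and $L=\lceil\kappa\rceil$, so that $\gamma L^{7/2}\sim d^{1/2}$. By (S17) and (S3),

$$
\|v_+\|=O_p(Ld^{-1/2}),\qquad W(C_+)=O_p(L^{11/2}d^{-1/2}),\qquad \operatorname{tr}C_+=O_p(L^{3/2}d^{-1/2}). \tag{S22}
$$

**Lemma 9.** *Saturated fits satisfy $\|v_+\|\asymp_pLd^{-1/2}$ and $\operatorname{tr}C_+\asymp_pL^{3/2}d^{-1/2}$.*

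*Proof.* We construct a kernel with constant diagonal on which the noise is large, and test (S13) against it.

Let $J=\lfloor\eta L\rfloor$, where the constant $\eta\in(0,1)$ is chosen below. Define a matrix $M$ by

$$
M_{jl}=Z(\chi_j\odot\chi_l,0),\qquad 1\le j\le J/3,\quad 2J/3\le l\le J-1.
$$

For large $d$ the supports of $\chi_j$ and $\chi_l$ are disjoint. Thus $M$ is a sum of $d$ independent centred matrices, with entries $\chi_j(x_i)^{\mathrm T}S_i(\theta_*)\chi_l(x_i)$. Each has Frobenius norm at most $n_i|S_i(\theta_*)|$.

Let $\Gamma$ be the covariance matrix of one summand, regarded as a vector. We have $\|\chi_j\odot\chi_l\|^2=1/(2J^2)$ and $\|\sum a_{jl}\chi_j\odot\chi_l\|^2\lesssim J^{-2}|a|^2$. Hence $\operatorname{tr}\Gamma\asymp1$ and $\Gamma\preceq cJ^{-2}I$, which gives

$$
E|M|^2\asymp d,\qquad \operatorname{var}(|M|^2)\lesssim d+d^2\operatorname{tr}\Gamma^2=o(d^2).
$$

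Applying (S8) with $b=J^{1/2}(\chi_0,\dots,\chi_J)$ and passing to a submatrix gives $E\|M\|_{(4)}^4\lesssim d^2/J$. By Hölder's inequality, $\|M\|_{(1)}\ge|M|^3/\|M\|_{(4)}^2$. So for each $\varepsilon>0$ there is $c_\varepsilon>0$, not depending on $\eta$, such that

$$
\liminf\operatorname{pr}\{\|M\|_{(1)}\ge c_\varepsilon(dJ)^{1/2}\}\ge1-\varepsilon. \tag{S23}
$$

Choose a matrix $T$ of operator norm at most one with $\sum T_{jl}M_{jl}=\|M\|_{(1)}$, and put

$$
D=F_J+2\sum_{j,l}T_{jl}\,\chi_j\odot\chi_l.
$$

The coefficient matrix of $D$ in the functions $\chi_j$ lies between $0$ and $2I$. By (S19), $D\in\mathcal P$, $\rho_D=1$, $W(D)\lesssim J^4$ and $[(D,0)]\lesssim J^{-1/2}$. Also $Z(D,0)=2\|M\|_{(1)}+O_p\{(d/J)^{1/2}\}$.

On the other hand, (S12) and (S13) give

$$
G(D,0)=G(\bar D)-G(0,1)\le c\gamma J^4+O_p(\gamma L^2)\le\{c\eta^{7/2}+o_p(1)\}(dJ)^{1/2}.
$$

Expansion (S14) is uniform, so it applies to the random direction $(D,0)$. On the event in (S23), it yields

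$$
c\,d\|v_+\|J^{-1/2}\ge\{2c_\varepsilon-c\eta^{7/2}-o_p(1)\}(dJ)^{1/2}.
$$

Choosing $\eta$ so that $c\eta^{7/2}\le c_\varepsilon$ gives the lower bound on $\|v_+\|$. With (S22), this proves the first claim.

It now follows from (S16) that $L^2\le O_p(1)Z(C_+,0)$. Let $s$ be any integer sequence tending to infinity with $sL\le d$. Apply (S7) with $J=sL$, square it, and use (S22) to obtain

$$
L^4\le O_p(1)\{s^{3/2}d^{1/2}L^{5/2}\operatorname{tr}C_++s^{-5/2}L^4\}.
$$

The second term is negligible, so $L^{3/2}d^{-1/2}/\operatorname{tr}C_+=O_p(s^{3/2})$. Since $s$ may diverge arbitrarily slowly, this ratio is $O_p(1)$. With (S22), this proves the second claim. ∎

### A.7 Proof of Theorem 1

By passing to subsequences, we may assume that $\kappa$ either tends to infinity or is bounded.

In the first case, take $L=\lceil\kappa\rceil$. The upper bound is (S21). The Cauchy–Schwarz inequality gives

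$$
(\operatorname{tr}C_+)^2\le(\hat K-K_0)\|C_+\|^2\le\hat K\|v_+\|^2, \tag{S24}
$$

so Lemma 9 gives the lower bound.

In the second case, (S21) holds for sequences $L$ which diverge arbitrarily slowly, so $\hat K=O_p(1)$. Consistency of $\hat C$ gives $\hat K\ge K_0\ge1$ with probability tending to one. ∎

### A.8 Proof of Theorem 2

Take $L=\lceil\kappa\rceil$. The sum of the surplus eigenvalues is $\operatorname{tr}C_+$, whose order is given by Lemma 9. Their sum of squares is $\|C_+\|^2$. It is bounded above by (S22), and below by Lemma 9, (S21) and the first inequality in (S24). The expansion of $\sigma_*^2-\hat\sigma^2$ follows from (S22) and the last part of (S17).

If $\gamma=O(d^{1/9})$, then $\gamma=O(\kappa)$ and $\mathcal E=O(\kappa^2)$. Lemma 4 then gives $\|\hat C-C_*\|^2=O_p(\kappa^2/d)$. Since $C_*$ has rank $K_0$, the Eckart–Young theorem gives the matching bound $\|\hat C-C_*\|\ge\|C_+\|$. ∎

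### A.9 Proof of Theorem 3

We first find the limit of $\hat\sigma_0^2$. With $K=0$, the fitted mean minimizes $\sum_i|Y_i-m(x_i)|^2+\gamma w(m)$ subject to $\|m\|_\infty\le B$. The estimate $\hat\sigma_0^2$ is this minimum divided by $\sum_in_i$, truncated to $[B^{-1},B]$.

Put $a_i=Y_i-m_*(x_i)$. Taking $m=m_*$ shows that the minimum is at most $\sum_i|a_i|^2+o(d)$. By (S6) with $J=\lceil d^{1/2}\rceil$,

$$
2\Big|\sum_ia_i^{\mathrm T}\delta(x_i)\Big|\le O_p(d^{3/4})+O_p(d^{-1/4})w(m),
$$

so the minimum is at least $\sum_i|a_i|^2-o_p(d)$. Hence $\hat\sigma_0^2$ converges in probability to $\min\{B,\sigma_*^2+E\rho_{C_*}(x_{11})\}$, which exceeds $\sigma_*^2$.

For $K'\ge K_0$, Lemma 4 now shows that the denominator of

$$
1-\operatorname{FVE}(K;K')=\frac{\hat\sigma_K^2-\hat\sigma_{K'}^2}{\hat\sigma_0^2-\hat\sigma_{K'}^2}
$$

converges in probability to a positive constant.

Bounds (S17) and (S22) do not require saturation. Uniformly over finite $K\ge K_0$, they give

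$$
|\hat\sigma_K^2-\sigma_*^2|\le\|v_+\|+\operatorname{tr}C_+\le(1+K^{1/2})\|v_+\|=O_p(K^{1/2}\kappa d^{-1/2}).
$$

Taking $K=K_0$ and $K=K_0+1$ proves the second claim. For $K\le k_d$ the bound is $o_p(\kappa^{3/2}d^{-1/2})$, while $\sigma_*^2-\hat\sigma_\infty^2\asymp_p\kappa^{3/2}d^{-1/2}$ by Theorem 2. This proves the first claim. ∎
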